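# How Many Heads Does Rotation Estimation Need? Sharp Bounds under Varying Symmetry and Noise

Claude

*Autonomous unpublished manuscript*

A continuous network cannot estimate the rotation of a symmetric object without making a large error somewhere. Xiang showed that, for any single object with finite symmetry, this error disappears if the network has four output heads and selects among them. In practice one network serves many objects, whose symmetries differ and whose observations are noisy. We determine how many heads are then needed. Four are not enough: the family of rectangular boxes needs exactly six. For arbitrary shapes without noise, the optimal number at tolerance $\varepsilon$ is, up to an additive constant, the largest number of distinct prime factors of an integer below $1/\varepsilon$. With noise of size $\varepsilon/C$, it is $\varepsilon^{-3/r}$ up to a logarithmic factor, where $r$ is the largest odd integer smaller than $C$. In particular, for $C\le 3$ no ensemble is substantially smaller, in the worst case, than a classifier over a fixed grid of rotations.

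Additional Key Words and Phrases: rotation, registration, self-selecting ensemble, covering dimension

## 1 INTRODUCTION

Neural networks that predict rotations suffer from errors that training cannot remove. [Zhou et al. 2019] traced some of them to the output representation. [Xiang 2021] showed that for symmetric objects a better representation does not suffice, and proposed the *self-selecting ensemble*, in which several continuous heads propose rotations and a classifier picks one. For an object with finite symmetry group $G$, the inputs form the 3-manifold $\mathrm{SO}(3)/G$, and four heads suffice.

That theorem concerns one object, observed exactly. The applications that motivate it, such as registering scans or estimating the poses of a whole category, involve many objects and imperfect data. In an experiment of [Xiang 2021], four heads handled two symmetry types at once. This suggests that a small fixed ensemble might remove topological errors in general.

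We show that it cannot, and we find the size that is required. We study registration: given a reference shape $P$ and a shape $Q$ within distance $\delta$ of a rotated copy of $P$, find a rotation that brings $P$ within distance $\varepsilon$ of $Q$. Error is measured between shapes, so confusing two nearly identical poses is not penalized. The input space may be infinite-dimensional, and counting dimensions gives no bound. The obvious solution is a grid of about $\varepsilon^{-3}$ constant heads.

Our contributions are the following.

- We give exact counts for families with varying symmetry. Boxes need six heads. For $q\ge3$, upright shapes with symmetry between $C_q$ and $C_{qn}$ need $4+\omega(n)$ in the worst case, where $\omega(n)$ counts the distinct prime factors of $n$ (Theorem 4).
- We determine the optimal number for arbitrary noise-free shapes up to an additive constant. It grows like $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ (Theorem 6).
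- We determine the optimal number under noise up to a logarithmic factor, for $\mathrm{SO}(3)$ and for every other compact connected Lie group (Theorem 7).

For $\mathrm{SO}(3)$, the last result is a staircase:

| Tolerance / noise | $(1,3]$ | $(3,5]$ | $(5,7]$ | $(7,9]$ | $\cdots$ |
|---|---|---|---|---|---|
| Heads, up to a logarithm | $\varepsilon^{-3}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/5}$ | $\varepsilon^{-3/7}$ | $\cdots$ |

## 2 RELATED WORKS

### 2.1 Rotation Estimation with Several Hypotheses

Continuous rotation representations are studied in [Zhou et al. 2019; Levinson et al. 2020; Peretroukhin et al. 2020], and classification over a grid is used in [Su et al. 2015]. [Pitteri et al. 2019] combine several regressors with a classifier for objects of known symmetry. The closest work is [Xiang 2021], with its precursor [Xiang and Li 2020]. It proves that four heads suffice for a fixed finite symmetry, and that four quaternion heads are necessary without symmetry.

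[Dym et al. 2024] bound the sizes of continuous weighted frames on point clouds, where symmetry does vary. They study canonicalization, in which no reference shape is given. We know of no earlier determination of ensemble size for registration under varying symmetry or noise.

### 2.2 Counting Continuous Branches

Counting local solutions, and bounding their number by cohomology, goes back to [Schwarz 1966] and, for algorithms, to [Smale 1987]. Our covering arguments resemble the lower bounds for list replicability in [Chase et al. 2023]. We combine covers by the Kolmogorov–Ostrand device [Ostrand 1965], which [Dranishnikov 2009] applied to Lusternik–Schnirelmann category.

The upper bound under noise borrows three ideas: approximating a convolution by sampling [Croot and Sisask 2010], min-hashing [Broder 1997], and fixing a few random seeds by a union bound [Newman 1991].

## 3 MOTIVATING EXAMPLE: A RING OF POINTS

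Let $d$ be the Hausdorff distance between point clouds. A rotation $g$ is *correct* for the input $(P,Q)$ if $d(gP,Q)<\varepsilon$. An *ensemble with $k$ heads* on a space of inputs is an open cover $U_1,\dots,U_k$ with continuous maps $f_i:U_i\to\mathrm{SO}(3)$ such that $f_i(z)$ is correct for every $z\in U_i$.

Any successful network provides such a cover: let $U_i$ be the set where head $i$ has a valid output that decodes to a correct rotation. We only need the decoder to be continuous on an open set of valid outputs. This holds for the quaternion, Euler angle, 6D, SVD and QCQP representations. Our lower bounds thus apply to all of them, even with a perfect classifier.

Place six points evenly on a horizontal circle. Raising every second point determines the rotation modulo 2 steps. Raising every third point determines it modulo 3 steps. Each perturbation can shrink to zero and grow back in a shifted position, and the two can be varied independently. This gives a square of inputs whose opposite sides require different answers, and somewhere in such a square three answers must meet.

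In general, let $p_1,\dots,p_m$ be distinct primes dividing $n$, and let $R$ be the rotation by $2\pi/n$ about the $z$-axis. To heights $h:\mathbb Z/n\to[0,\frac14]$ associate the cloud
$$\{e_3\}\cup\{R^j(\tfrac12,0,h(j)):j\in\mathbb Z/n\}.$$
For $t\in[-1,1]^m$, put $\sigma_l=0$ if $t_l\ge0$ and $\sigma_l=1$ otherwise. Let $P_t$ and $Q_t$ be the clouds with heights
$$h_t(j)=\frac1{4n}\sum_l|t_l|\,\mathbf 1[j\equiv0\bmod p_l],\qquad h'_t(j)=\frac1{4n}\sum_l|t_l|\,\mathbf 1[j\equiv\sigma_l\bmod p_l].$$
Both are continuous in $t$. By the Chinese remainder theorem, $Q_t$ is a rotated copy of $P_t$.

**Lemma 1.** *Let $\varepsilon\le1/(24n)$ and let $g$ be correct for $(P_t,Q_t)$. There is a unique $a\in\mathbb Z/n$ with $\|g-R^a\|<5\varepsilon$ in operator norm. It satisfies $a\equiv\sigma_l\pmod{p_l}$ whenever $|t_l|=1$.*

*Proof.* Ring points have norm below $0.6$, so $|ge_3-e_3|<\varepsilon$. Composing $g$ with the shortest rotation taking $ge_3$ to $e_3$ gives a rotation $R_\theta$ about the $z$-axis with $\|g-R_\theta\|<\varepsilon$. Hence $d(R_\theta P_t,Q_t)<2\varepsilon$. Comparing horizontal positions of ring points gives $\|R_\theta-R^a\|<4\varepsilon$ for some $a$. Distinct powers of $R$ are at least $4/n$ apart, which gives uniqueness.

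Now $d(R^aP_t,Q_t)<6\varepsilon\le1/(4n)$, while ring points with different indices are at least $2/n$ apart. So $|h_t(j)-h'_t(j+a)|<1/(4n)$ for all $j$. Average $h_t(j)-h'_t(j+a)$ over $j\equiv0\pmod{p_l}$. The terms of the other primes cancel, leaving $\frac{|t_l|}{4n}\mathbf 1[a\not\equiv\sigma_l\bmod p_l]$. □

**Theorem 2.** *For $\varepsilon\le1/(24n)$, the inputs $(P_t,Q_t)$ require at least $m+1$ heads.*

*Proof.* Split each $U_i$ into disjoint open sets according to the label $a$ of $f_i$. The pieces cover $[-1,1]^m$, and none meets two opposite faces. By Lebesgue's covering theorem, some point lies in $m+1$ pieces. These belong to different heads. □

So no fixed number of heads can register all point clouds.

## 4 THEORETICAL RESULTS

We first state the general problem, and then treat particular families, arbitrary shapes and noise in turn. Standard facts are collected in appendix A. The noise-free upper bounds are proved in appendix B.

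### 4.1 The Registration Problem

Let $K=\mathrm{SO}(3)$, with the rotation angle metric $d_K$. A *shape space* is a compact metric space $(\mathcal S,d)$ on which $K$ acts by isometries, with $d(gP,P)\le d_K(g,1)$. Examples are:

- nonempty compact subsets of the unit ball, with the Hausdorff distance;
- probability measures on the ball, with the Wasserstein distance;
- 1-Lipschitz signals $K\to[0,1]$, with the uniform distance and the action $(gP)(y)=P(g^{-1}y)$.

A *family* is a compact set $\mathcal F\subset\mathcal S$ of reference shapes. Its inputs at noise level $\delta$ form the compact space
$$Z_\delta(\mathcal F)=\{(P,Q)\in\mathcal F\times\mathcal S:\ \min_g d(gP,Q)\le\delta\}.$$
For $z=(P,Q)$, the error $e_z(g)=d(gP,Q)$ is continuous in $z$ and 1-Lipschitz in $g$. We call $g$ *correct* if $e_z(g)<\varepsilon$, and *exact* if $e_z(g)=0$.

Let $k(\mathcal F,\varepsilon,\delta)$ be the least number of heads of an ensemble on $Z_\delta(\mathcal F)$. Let $k(\varepsilon,\delta)$ be its maximum over all shape spaces and families.

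If $\delta=0$ and $\mathcal F$ contains one canonical pose of each object, then $Q$ determines $P$, and the task is pose estimation for a category. A single object is the setting of [Xiang 2021].

Our upper bounds give more than the definition requires. Call a set of inputs *simple* if it has a locally constant correct answer.

**Lemma 3.** *Every simple set lies in an open simple set. If $Z_\delta(\mathcal F)$ is a union of $k$ simple sets, then there are $k$ heads and $k$ scores, all continuous on the whole input space, such that every highest-scoring head is correct. The heads may use any representation whose valid outputs form a path-connected set decoding onto $K$.*

*Proof.* Let $A$ be simple, and let $A_g$ be the part with answer $g$. The sets
$$\{z:\ \operatorname{dist}(z,A_g)<\operatorname{dist}(z,A\setminus A_g),\ e_z(g)<\varepsilon\}$$
are open, pairwise disjoint, and cover $A$. This proves the first claim.

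Do this for all $k$ sets, take a finite subcover, and shrink it to a closed cover. Head $i$ must then take prescribed values on finitely many disjoint closed sets. Choose a path through representatives of these values, and extend the path parameter by Tietze's theorem. The score of the head is minus the distance to the union of these sets. □

### 4.2 The Problem of Varying Symmetry

Write $B(a)=\prod_i[-a_i,a_i]$. The *family of boxes* consists of the $B(a)$ with $\frac12\ge a_1\ge a_2\ge a_3\ge\frac14$, with the Hausdorff distance.

**Theorem 4.** *Let $\delta=0$.*

*(a) For all sufficiently small $\varepsilon$, the family of boxes needs exactly six heads.*

*(b) Let $q\ge3$ and $n\ge1$. Suppose each shape of a family has symmetry group $C_j$ about the $z$-axis, for some $j$ with $q\mid j\mid qn$. Then $4+\omega(n)$ heads suffice. One such family of point clouds needs that many for every $\varepsilon\le1/(24qn)$. For quaternion or Euler angle heads, the same holds for $q=1,2$.*

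For example, a family that passes continuously from $C_1$ to $C_2$ symmetry can require five quaternion heads. In the mixed experiments of [Xiang 2021] the two types were separated from each other, so they could share the same four.

The idea of the lower bounds is that the three dimensions of pose and the $m$ dimensions of symmetry breaking add up. The following lemma makes this precise.

**Lemma 5.** *Let $(M,\Gamma)$ be $(\mathrm{SO}(3),D_2)$, or $(\mathrm{SO}(3),C_q)$ with $q\ge3$, or $(\mathrm{Sp}(1),C_{2q})$ with $q\ge1$. Let $\Lambda\supset\Gamma$ be a finite subgroup of $M$, and let $\psi:\Lambda\to\mathbb R^m$ satisfy $\psi(\gamma a)=\psi(a)$ for $\gamma\in\Gamma$. Let $\Omega\subset\mathbb R^m$ be compact and convex, with $0$ in its interior.*

*Suppose $M\times\Omega$ is covered by $k$ open sets $U_i$, invariant under $(x,t)\mapsto(x\gamma,t)$, with locally constant labels $a_i:U_i\to\Lambda$ such that*

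1. *$a_i(x\gamma,t)=\gamma^{-1}a_i(x,t)$;*
2. *for each $t\in\partial\Omega$, some linear functional is positive on $t$ and on every $\psi(a_i(x,t))$.*

*Then $k\ge m+4$.*

*Proof.* Let $Y=\Lambda^{*k}/\Gamma$ be the quotient of the $k$-fold join by the free left action. It is a cell complex of dimension $k-1$. Take an invariant partition of unity $\lambda_i$ subordinate to the $U_i$. The map $\sum_i\lambda_ia_i$ into the join descends to
$$\Phi:M/\Gamma\times\Omega\to Y,$$
which respects the $\Gamma$-coverings of the two spaces. By appendix A.2, some degree-3 cohomology class of $B\Gamma$ has a nonzero pullback $c$ on $M/\Gamma$. Its pullback $c_Y$ to $Y$ satisfies $\Phi^*c_Y=c\times1$.

Extend $\psi$ linearly over simplices to a map $Y\to\mathbb R^m$. Let $Y_0$ be the union of the closed cells on which it has no zero. By condition 2, $\Phi$ maps $M/\Gamma\times\partial\Omega$ into $Y_0$. Moreover, $\psi\Phi$ is linearly homotopic to the projection onto $\Omega$, as a map of pairs into $(\mathbb R^m,\mathbb R^m\setminus0)$.

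If $u$ generates $H^m(\mathbb R^m,\mathbb R^m\setminus0;\mathbb Z)$, it follows that
$$\Phi^*(c_Y\smile\psi^*u)=c\times u\ne0 .$$
So $(Y,Y_0)$ has nonzero cohomology in degree $m+3$, and $k-1\ge m+3$. □

*Proof of the lower bounds in Theorem 4.* In both parts we use the inputs $(P_t,xQ_t)$ with $x\in M$, where $Q_t$ is $\Gamma$-invariant. A head $f_i$ is correct on this input exactly when $x^{-1}f_i$ is correct for $(P_t,Q_t)$. We label it by the element of $\Lambda$ nearest to $x^{-1}f_i$. Replacing $x$ by $x\gamma$ does not change the input, which gives condition 1.

(a) Let $\Omega=\{t\in\mathbb R^3:\sum t_i=0,\ |t|\le\frac18\}$, so that $m=2$. Let $Q_t=B((\frac38,\frac38,\frac38)+t)$, and let $P_t$ be the same box with sorted sides. Take $\Gamma=D_2$, the diagonal rotations, and let $\Lambda$ be the rotation group of the cube. For $a\in\Lambda$, let $|a|$ be its underlying permutation matrix, and put $\psi(a)=|a|(1,0,-1)^T$.

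Every exact answer $a$ for $(P_t,Q_t)$ lies in $\Lambda$. For $t\in\partial\Omega$ it satisfies
$$\langle\psi(a),t\rangle=\max_i t_i-\min_i t_i>0 .$$
By compactness, for small $\varepsilon$ every correct answer is at distance less than $\pi/4$ from some $a\in\Lambda$, necessarily unique, and $\langle\psi(a),t\rangle>0$ when $t\in\partial\Omega$. Lemma 5 gives $k\ge6$.

(b) Use the rings of section 3 with $qn$ points, and the $m=\omega(n)$ primes dividing $n$. Their symmetry groups lie between $\Gamma=\langle R^n\rangle=C_q$ and $\Lambda=\langle R\rangle=C_{qn}$. Put $\psi_l(R^a)=1$ if $p_l\mid a$, and $\psi_l(R^a)=-1$ otherwise. By Lemma 1 the labels are locally constant, and $\psi_l=t_l$ whenever $|t_l|=1$. Thus Lemma 5 applies with $\Omega=[-1,1]^m$.

For quaternion heads, take $M=\mathrm{Sp}(1)$ and replace $\Gamma$ and $\Lambda$ by their preimages. Euler angles convert continuously to quaternions. □

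### 4.3 Arbitrary Shapes

Let $\omega^*(x)=\max_{n\le x}\omega(n)$. It is classical that $\omega^*(x)\sim\log x/\log\log x$. The next theorem says that rings are essentially the hardest noise-free inputs.

**Theorem 6.** *For $0<\varepsilon\le1$,*
$$k(\varepsilon,0)=\omega^*(1/\varepsilon)+O(1).$$
*The family of all clouds of at most $n$ points in the unit ball, with the Hausdorff distance, needs $\omega^*(n)+O(1)$ heads whenever $\varepsilon\le1/(24n)$. The implied constants are absolute.*

The lower bounds follow from Theorem 2, since $\omega^*(2x)\le\omega^*(x)+1$.

For the upper bounds, all shapes except those with a single axis of moderately high order cost a bounded number of heads. For the remaining shapes, each head decides which cyclic group to treat as the symmetry group. It does so by rounding a continuous vector of prime exponents. Different heads round at different thresholds, so each prime disables at most one head, however high its exponent. The proof is in appendix B.

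### 4.4 The Problem of Noise

In this section $K$ may be any compact connected Lie group of dimension $\kappa\ge1$, with a bi-invariant Riemannian metric and Haar probability measure. The definitions and Lemma 3 are unchanged.

**Theorem 7.** *Let $C>1$, and let $r$ be the largest odd integer strictly smaller than $C$. There are $c_1,c_2>0$, depending only on $K$ and $C$, such that for all small $\varepsilon$,*
$$c_1\,\frac{\varepsilon^{-\kappa/r}}{\log(1/\varepsilon)}\ \le\ k(\varepsilon,\varepsilon/C)\ \le\ c_2\,\varepsilon^{-\kappa/r}\log(1/\varepsilon).$$

Odd integers appear because we can move from $P$ to $Q$, back to $P$, and to $Q$ again. For odd $r$, the triangle inequality gives
$$e_z(g_1g_2^{-1}g_3\cdots g_r)\le e_z(g_1)+\dots+e_z(g_r).\tag{1}$$
So $s$ answers of error $\delta$ produce $s^r$ correct answers. If $s^r$ is much smaller than $\varepsilon^{-\kappa}$, these can be almost unrelated, and nearly $s$ heads are needed. If $s^r$ is much larger, independent samples produce almost the same distribution of answers, and a head can choose from it stably.

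*Proof of the upper bound.* Let $r$ be any odd integer with $r\delta<\varepsilon$, and put $\eta=(\varepsilon-r\delta)/(2r+1)$. Let $F\subset K$ be an $\eta$-net of size $O(\eta^{-\kappa})$. Let $b_g$ be the uniform probability density on the $\eta$-ball about $g$, and let $N=O(\eta^{-\kappa})$ be its value on that ball. Set
$$s=\lceil10^6\,rN^{1/r}\rceil .$$

*Step 1: sampling correct answers.* For an input $z$, let $\mu_z$ be the probability distribution on $F$ proportional to $\max\{0,\delta+2\eta-e_z(\cdot)\}$. Some point of $F$ has error at most $\delta+\eta$, so $\mu_z$ is well defined and continuous in $z$.

For an array $X=(x_{j,l})\in F^{r\times s}$, let $f_X$ be the average of $b_w$ over the $s^r$ products
$$w=x_{1,l_1}x_{2,l_2}^{-1}x_{3,l_3}\cdots x_{r,l_r}.$$
Write $X\sim\mu_z$ when the entries are independent with law $\mu_z$. For such an array, (1) shows that every $y$ with $f_X(y)>0$ is correct, since its error is below $r(\delta+2\eta)+\eta=\varepsilon$.

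*Step 2: the sample almost determines the density.* Fix $z$, and let $f=\mathbb E f_X$ for $X\sim\mu_z$. We claim that, in $L^2(K)$,
$$\mathbb E\|f_X\|^2\le\bigl(1+N^{1/r}/s\bigr)^r\|f\|^2.\tag{2}$$

The function $g\mapsto\langle b_g,b_1\rangle$ is continuous, positive definite and invariant under conjugation. Hence
$$\langle b_w,b_{w'}\rangle=\sum_\pi\beta_\pi\operatorname{tr}\pi(w'^{-1}w),$$
summed over the irreducible unitary representations. Here $\beta_\pi\ge0$, $\sum\beta_\pi\dim\pi=N$, and the trivial representation has coefficient 1. Define
$$A_\pi=\sum_{x\in F}\mu_z(x)\pi(x),\qquad S_j=\sum_\pi\beta_\pi\operatorname{tr}\bigl((A_\pi^*A_\pi)^j\bigr).$$
Then $S_0=N$ and $S_r=\|f\|^2\ge1$. Hölder's inequality, applied to the eigenvalues with weights $\beta_\pi$, gives
$$S_{r-j}\le S_r^{1-j/r}S_0^{j/r}\le S_rN^{j/r}.$$

Expand $\|f_X\|^2$ as an average over two index tuples $(l_1,\dots,l_r)$ and $(l'_1,\dots,l'_r)$, with products $w$ and $w'$. The fraction of pairs that agree on exactly a given set of $j$ positions is at most $s^{-j}$.

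For such a pair, condition on the $j$ shared entries. The other $2(r-j)$ entries are independent, and each occurs once in $w'^{-1}w$. So the conditional expectation of $\pi(w'^{-1}w)$ is a product of unitary matrices and $2(r-j)$ factors $A_\pi$ or $A_\pi^*$. By Hölder's inequality for Schatten norms, its trace has modulus at most $\operatorname{tr}((A_\pi^*A_\pi)^{r-j})$. Therefore
$$\mathbb E\|f_X\|^2\le\sum_{j=0}^r\binom rj s^{-j}S_{r-j},$$
which gives (2).

By the choice of $s$, we obtain $\mathbb E\|f_X-f\|^2\le10^{-5}\|f\|^2$. Call $X$ *typical* for $z$ if $\|f_X-f\|\le\|f\|/100$. By Markov's inequality, $X\sim\mu_z$ is typical with probability at least $0.9$.

*Step 3: hashing.* Define
$$\Sigma_X=\{(y,a):0\le a<f_X(y)^2\}\subset K\times[0,N^2].$$
Call two arrays *close* if $|\Sigma_X\cap\Sigma_{X'}|\ge0.9\,|\Sigma_X\cup\Sigma_{X'}|$, where $|\cdot|$ is the product measure. Any two arrays typical for the same input are close, because
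$$\frac{|\Sigma_X\cap\Sigma_{X'}|}{|\Sigma_X\cup\Sigma_{X'}|}=\frac{\|\min(f_X,f_{X'})\|^2}{\|\max(f_X,f_{X'})\|^2}\ge\Bigl(\frac{98}{102}\Bigr)^2>0.9 .$$

Draw an infinite sequence of independent uniform points of $K\times[0,N^2]$. Let $h(X)$ be the $K$-coordinate of the first point in $\Sigma_X$. Then $f_X(h(X))>0$, and close arrays have equal values of $h$ with probability at least $0.9$.

Take $k=\lfloor100\,rs\log|F|\rfloor+1$ independent copies $h_1,\dots,h_k$. By Hoeffding's inequality, a given close pair agrees in fewer than $0.8k$ of them with probability at most $e^{-k/50}$. There are at most $|F|^{2rs}$ pairs. So we can fix $h_1,\dots,h_k$ such that *every* close pair agrees in at least $0.8k$. This choice does not depend on the input.

*Step 4: the heads.* Put
$$U_{i,y}=\{z:\ \Pr_{X\sim\mu_z}[h_i(X)=y]>\tfrac12\}.$$
For fixed $i$ these sets are open and disjoint. By step 1, $y$ is correct on $U_{i,y}$. So $U_i=\bigcup_yU_{i,y}$ is simple.

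Given $z$, fix a typical array $X_0$. The average over $i$ of $\Pr[h_i(X)=h_i(X_0)]$ is at least $0.9\cdot0.8>\frac12$, so $z$ lies in some $U_i$. Lemma 3 now yields an ensemble of size
$$k=O\bigl(r^2N^{1/r}\log|F|\bigr).\tag{3}$$
For $\delta=\varepsilon/C$ and $r$ as in the theorem, $\eta$ is a constant multiple of $\varepsilon$, and the upper bound follows. □

*Proof of the lower bound.* We use the space of 1-Lipschitz signals on $K$, with $\delta=\varepsilon/C$.

*Step 1: many unrelated answers.* Let $E$ be a maximal $\varepsilon$-separated subset of $K$. Then $|E|=O(\varepsilon^{-\kappa})$. Every open $\varepsilon$-ball contains at least one and at most $c_0$ points of $E$, where $c_0$ depends only on $K$. Let $v$ be the measure of a $2\varepsilon$-ball, and put
$$m=\lfloor(erv)^{-1/r}\rfloor,\qquad L=\lfloor\log|E|\rfloor+1.$$

Choose $x_1,\dots,x_m\in K$ independently and uniformly. A *word* is a sequence $w=(i_1,\dots,i_j)$ of indices, with value $x_w=\cdots x_{i_3}x_{i_2}^{-1}x_{i_1}$. The empty word has value 1. If $j$ is odd, replacing every $x_i$ by $gx_i$ replaces $x_w$ by $gx_w$. So the value of an odd word is uniform, even when indices repeat. Words with disjoint index sets have independent values.

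There are at most $rm^r$ odd words of length at most $r$. A given $2\varepsilon$-ball contains the values of $L$ such words with pairwise disjoint index sets with probability at most $(rm^rv)^L\le e^{-L}<1/|E|$. Fix the $x_i$ so that this happens for no ball centered in $E$.

For $y\in E$, take a maximal disjoint collection of such words with values in the $2\varepsilon$-ball about $y$. Let $I_y$ be the set of their indices. Then $|I_y|\le rL$, and

> every odd word of length at most $r$ with $d_K(x_w,y)<2\varepsilon$ uses an index in $I_y$.

*Step 2: a simplex of inputs.* Let $t$ be a probability vector on $\{1,\dots,m\}$. Give index $i$ the cost $\delta\max_jt_j/t_i\in[\delta,\infty]$, and give a word the sum of the costs of its entries. Define
$$P_t(y)=\min\Bigl\{\varepsilon,\ \inf_{w\text{ even}}\bigl(d_K(y,x_w)+\operatorname{cost}_t(w)\bigr)\Bigr\},$$
and define $Q_t$ in the same way with odd words. These signals are 1-Lipschitz. Only words of length below $C$ matter, so they are continuous in $t$.

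Appending $i$ to a word multiplies its value on the left by $x_i$ if the word is even, and by $x_i^{-1}$ if it is odd. Hence $|Q_t(x_iy)-P_t(y)|\le\operatorname{cost}_t(i)$ for all $y$. Choosing $i$ with $t_i$ maximal shows that $(P_t,Q_t)$ has noise at most $\delta$.

Suppose $g$ is correct for $(P_t,Q_t)$. Since $(gP_t)(g)=P_t(1)=0$, we have $Q_t(g)<\varepsilon$. So $d_K(g,x_w)<\varepsilon$ for some odd word $w$ of cost below $\varepsilon$. This word has length at most $r$, and all its indices lie in the support of $t$. By step 1,
$$y\in E,\quad d_K(g,y)<\varepsilon\quad\Longrightarrow\quad I_y\cap\operatorname{supp}t\ne\emptyset.\tag{4}$$

*Step 3: counting heads.* Pull an ensemble $f_1,\dots,f_k$ back to the simplex, and take a subordinate partition of unity $\lambda_j$. Put
$$\Phi_i(t)=t_i\sum_{j=1}^k\lambda_j(t)\sum_{y\in E:\ i\in I_y}\max\{0,\varepsilon-d_K(f_j(t),y)\}.$$
By (4), $\Phi(t)\neq0$. After normalization, $\Phi$ is a continuous self-map of the simplex that sends each face into itself, so it is onto. But $\Phi(t)$ has at most $kc_0rL$ nonzero coordinates. Thus $k\ge m/(c_0rL)$, which is the required bound. □

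Polynomial growth also occurs for ordinary geometric shapes.

**Corollary 8.** *Let $K=\mathrm{SO}(3)$ and $C>1$. For all small $\varepsilon$, registering compact subsets of the unit ball in the Hausdorff distance, with noise $\varepsilon/C$, needs at least $\varepsilon^{-1/(9C)}$ heads.*

*Proof.* Take the signals constructed above for $\mathrm{SO}(2)$, with tolerance $9\varepsilon$ and noise $\varepsilon/C$. Replace each signal $P$ by
$$\widehat P=\{e_3\}\cup\{(\tfrac12\cos\alpha,\tfrac12\sin\alpha,P(\alpha)):\alpha\in\mathbb R\}.$$
This does not increase the noise.

As in Lemma 1, a correct $g$ continuously determines a rotation $R_\theta$ about the $z$-axis with $d(R_\theta\widehat P,\widehat Q)<2\varepsilon$. Curve points that close differ by less than $2\pi\varepsilon$ in angle and $2\varepsilon$ in height. Since the signals are 1-Lipschitz, $\|R_\theta P-Q\|_\infty<9\varepsilon$. So an ensemble for the sets gives one for the signals. Apply the lower bound with $\kappa=1$ and an odd $r<9C$. The strict inequality absorbs the constant and the logarithm. □

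## 5 DISCUSSIONS

The results say when regression heads save outputs over a classification grid. If the tolerance is at most three times the noise, they save at most a logarithmic factor in the worst case. Just above that ratio, the count drops to roughly its cube root. If the ratio is at least $2r$ for an odd $r$ of order $\log(1/\varepsilon)$, then (3) gives $O(\log^3(1/\varepsilon))$ heads.

These are worst-case statements about continuous functions. We report no experiments and make no claim about network size or training. Our additive constant in Theorem 6 is in the hundreds, so Theorem 4 is the better guide for small symmetry groups. The exponent $3/r$ is sharp over all shape spaces. For the Hausdorff distance alone, we only locate the exponent between $1/(9C)$ and $3/r$.

## 6 CONCLUSION

Four heads handle any one object with finite symmetry, but no fixed number handles all objects. Without noise, the cost is one head for each prime involved in breaking a cyclic symmetry, plus a constant. With noise proportional to the tolerance, it is a power of the inverse tolerance. The exponent changes exactly when the ratio of tolerance to noise crosses an odd integer.

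## A MATHEMATICS REVIEW

### A.1 Covers

We use three classical facts.

*Lebesgue's covering theorem.* If no member of a finite open cover of $[-1,1]^m$ meets two opposite faces, then some point lies in $m+1$ members.

*Face-preserving maps.* A continuous self-map of a simplex that sends each face into itself is onto. This follows from Sperner's lemma.

*Ostrand's theorem* [Ostrand 1965]. Let $Y$ be a compact metric space of covering dimension at most $D$, let $k>D$, and let $\eta>0$. There are closed sets $B_1,\dots,B_k$, each a finite disjoint union of closed pieces of diameter below $\eta$, such that every point of $Y$ lies in all but at most $D$ of the $B_i$.

### A.2 The Classes Used in Lemma 5

We need the classifying map $M/\Gamma\to B\Gamma$ to be nonzero on third cohomology, for some coefficient group.

The space $\mathrm{Sp}(1)/C_{2q}$ is the 3-skeleton of the infinite lens space $BC_{2q}$. So restriction is injective on $H^3(BC_{2q};\mathbb Q/\mathbb Z)\cong H^4(BC_{2q};\mathbb Z)\cong\mathbb Z/2q$.

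The space $\mathrm{SO}(3)/C_q$ is the same lens space, and its classifying map factors through $BC_{2q}\to BC_q$. On $H^2(-;\mathbb Z)$, this map sends the standard generator to twice the standard generator. Squaring, on $H^4(-;\mathbb Z)$ it sends a generator to four times a generator. This is nonzero modulo $2q$ when $q\ge3$.

The space $\mathrm{SO}(3)/D_2$ is the closed 3-manifold of flags in $\mathbb R^3$. Its mod 2 cohomology is generated by the first Stiefel–Whitney classes of the three tautological lines [Borel 1953]. These classes come from $BD_2$.

## B UPPER BOUNDS WITHOUT NOISE

Throughout, $K=\mathrm{SO}(3)$ and $\delta=0$. By Lemma 3, it suffices to cover the inputs by simple sets.

### B.1 Boxes

**Lemma 9.** *Let $\varphi$ map a set $A$ of inputs continuously to a compact metric space $Y$ of dimension at most $D$. Suppose each point of $Y$ has a neighborhood whose preimage has a common correct answer. Then $A$ is a union of $D+1$ simple sets.*

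*Proof.* Apply Ostrand's theorem with $k=D+1$ and with $\eta$ a Lebesgue number of these neighborhoods. Each $\varphi^{-1}(B_i)$ is simple. □

*Proof of the upper bound in Theorem 4(a).* An input is determined by $Q=xB(a)$, with $x\in K$ and $a\in[\frac14,\frac12]^3$. The pair $(x,a)$ is unique up to the rotation group of the cube, which acts freely on $x$ and permutes the entries of $a$.

Send the input to the class of $(x,a-\bar a)$, where $\bar a$ has all entries equal to the mean of $a$. This is a continuous map to a compact 5-dimensional space. Adding a constant to all sides preserves their order, so the inputs in a fiber share an exact answer. By compactness, this answer is correct on nearby fibers. Lemma 9 gives six simple sets. □

### B.2 Shapes with an Axis

Let $\mathcal F$ be a family in which each $P$ has an *axis*, a line through the origin depending continuously on $P$. Suppose the symmetries of $P$ that are rotations about this axis form a cyclic group of order $n(P)\le N$. Suppose also that $n(P')/n(P)$ has at most $D$ distinct prime factors whenever it is an integer.

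Call an integer $j$ *admissible* for $P$ if $n(P)\mid j$ and every rotation about the axis by a multiple of $2\pi/j$ moves $P$ by less than $\varepsilon/2$.

**Lemma 10.** *For every $k$ there are closed sets $V_1,\dots,V_k\subset\mathcal F$, with each $P$ in all but at most $D$ of them, and locally constant maps $n_i:V_i\to\{1,\dots,N\}$ such that $n_i(P)$ is admissible for $P$.*

*Proof.* Each $P$ has an open neighborhood $\mathcal N_P$ throughout which $n(P)$ is admissible. The bound on displacement follows from continuity. For divisibility, suppose $P_j\to P$. Pass to a subsequence on which $n(P_j)$ is constant. The symmetries pass to the limit, so this constant divides $n(P)$.

Choose $\rho>0$ such that every $\rho$-ball in $\mathcal F$ lies in some $\mathcal N_P$. Take finitely many shapes $P_j$ and a partition of unity $\lambda_j$, with $\lambda_j$ supported in the intersection of $\mathcal N_{P_j}$ and the $\rho$-ball about $P_j$. For each prime $p\le N$, let $v_p$ denote the exponent of $p$, and put
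$$\tau_p(P)=\sum_j\lambda_j(P)\,v_p(n(P_j)).$$

Given $P$, choose $P^*$ such that $\mathcal N_{P^*}$ contains the $\rho$-ball about $P$. Whenever $\lambda_j(P)>0$, we have $n(P)\mid n(P_j)\mid n(P^*)$. Hence
$$v_p(n(P))\le\tau_p(P)\le v_p(n(P^*)).\tag{5}$$
In particular, at most $D$ of the numbers $\tau_p(P)$ are not integers.

Let $V_i$ consist of those $P$ for which no $\tau_p(P)$ has fractional part in $(\frac{i-1}k,\frac ik)$. These sets are closed, and each $P$ misses at most $D$ of them.

On $V_i$, round $\tau_p$ down if its fractional part is at most $\frac{i-1}k$, and up otherwise. The rounded values are locally constant. Let $n_i(P)$ be the integer with these prime exponents. By (5), $n(P)\mid n_i(P)\mid n(P^*)$. Since $n(P^*)$ is admissible for $P$, so is $n_i(P)$. □

We also write $V_i$ for the set of inputs whose reference shape lies in $V_i$.

**Lemma 11.** *Let $Z'\subset Z_0(\mathcal F)$ be closed. Let $u,v:Z'\to S^2$ be continuous, with $u(z)$ on the axis of $P$, and suppose each $z\in Z'$ has an exact answer $g$ with $gu=v$. For $k>5$ there are closed sets $W_1,\dots,W_k\subset Z'$, with each $z\in Z'$ in all but at most 5 of them, such that each $V_i\cap W_i$ is simple. If $u$ is constant, both occurrences of 5 can be replaced by 3.*

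*Proof.* Write $R_u(\theta)$ for the rotation by $\theta$ about $u$. The cyclic group $C_{N!}$ acts freely on $S^2\times K$, its generator acting by $(u,g)\mapsto(u,gR_u(2\pi/N!))$. The quotient is a compact 5-manifold.

The exact answer $g$ with $gu=v$ is unique up to the subgroup $C_{n(P)}$. So the class $\varphi(z)$ of $(u,g)$ in the quotient is well defined. The map $\varphi$ has closed graph, and is therefore continuous.

Apply Ostrand's theorem to the quotient. Take the pieces so small that each lifts to $N!$ disjoint closed sheets, permuted by the group, whose projections to $K$ have diameter below $\varepsilon/2$. Put $W_i=\varphi^{-1}(B_i)$.

For $z\in V_i\cap W_i$, record $n_i(P)$ and the $C_{n_i(P)}$-orbit of the sheet containing $(u,g)$. Since $n(P)\mid n_i(P)$, this record does not depend on the choice of $g$. It has finitely many values and closed level sets, so it is locally constant.

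For each value, fix a point $(u_0,g_0)$ in one sheet of the orbit, and answer $g_0$. This rotation is within $\varepsilon/2$ of $gR_u(\theta)$ for some multiple $\theta$ of $2\pi/n_i(P)$. By admissibility, $e_z(gR_u(\theta))<\varepsilon/2$, so $g_0$ is correct.

If $u$ is constant, use $K$ in place of $S^2\times K$. □

*Proof of the upper bound in Theorem 4(b).* Take $N=qn$, $D=\omega(n)$, $k=D+4$ and $u=e_3$. All symmetries fix $e_3$, so $v=ge_3$ is the same for all exact answers $g$, and is continuous in the input. Each input misses at most $D+3$ of the $k$ simple sets $V_i\cap W_i$. □

### B.3 Arbitrary Shapes

In general an axis cannot be oriented consistently, so Lemma 11 only applies piece by piece. The next lemma joins the pieces without multiplying the cost $D$.

**Lemma 12.** *Let a compact set $Z$ of inputs be the union of closed sets $Z^1,\dots,Z^q$, and let $k=D+6q+1$. Suppose that*

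- *$V_1,\dots,V_k\subset Z$ are closed, and each point of $Z$ misses at most $D$ of them;*
- *$W^s_1,\dots,W^s_k\subset Z^s$ are closed, and each point of $Z^s$ misses at most 5 of them;*
- *each $V_i\cap W_i^s$ is simple.*

*Then $Z$ is a union of $k$ simple sets.*

*Proof.* By Lemma 3 and compactness, there is $\rho>0$ such that all the sets $\{z\in V_i:\operatorname{dist}(z,W_i^s)\le\rho\}$ are simple. Choose distinct $\rho_1,\dots,\rho_k\in(0,\rho)$. Let $A_i$ be the set of $z\in Z$ such that

1. $z\in V_i$;
2. $\operatorname{dist}(z,Z^s)\ne\rho_i$ for every $s$;
3. $\operatorname{dist}(z,W_i^s)\le\rho$ for the least $s$ with $\operatorname{dist}(z,Z^s)<\rho_i$.

By condition 2, this least $s$ is locally constant on $A_i$. So $A_i$ is simple.

Fix $z$. Condition 1 fails for at most $D$ indices $i$, and condition 2 for at most $q$. For each $s$ with $\operatorname{dist}(z,Z^s)<\rho$, a nearest point of $Z^s$ lies in all but at most 5 of the $W_i^s$. So condition 3 fails for at most $5q$ indices. At least one index remains. □

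*Proof of the upper bounds in Theorem 6.* Put $N=\lceil2\pi/\varepsilon\rceil$. The symmetry group of a shape is a closed subgroup of $\mathrm{SO}(3)$. Call $P$ *axial* if its group is conjugate to $C_j$ or $D_j$ with $j\ge6$, or to $\mathrm{SO}(2)$ or $\mathrm O(2)$. Set $n(P)=j$ in the first two cases, and $n(P)=\infty$ in the last two.

An axial shape has exactly one axis of order at least 6. This axis varies continuously among axial shapes. Indeed, the symmetries about it are $\pi/6$-dense in the circle of rotations about it, and this property passes to limits.

*Shapes that are not axial.* Their groups fall into 13 conjugacy classes: $C_1,\dots,C_5$, $D_2,\dots,D_5$, the three polyhedral groups, and $\mathrm{SO}(3)$. Fix one such group $G$. The exact answers to an input of this type form a set $xGy$ with $x,y\in K$.

In the Hausdorff metric, the sets of this form make up a compact homogeneous space of $K\times K$, of dimension at most 6. The set of exact answers is continuous on inputs of type $G$: any limit of such sets has the same form and consists of exact answers to the limiting input, so it is all of them. Lemma 9 gives 7 simple sets for each class, and 91 in total.

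*Orienting the axes.* For $a,b\in\{\pm e_1,\pm e_2,\pm e_3\}$, let $Z^{ab}$ consist of the axial inputs that have a unit vector $u$ on the axis of $P$ and an exact answer $g$ with
$$\langle u,a\rangle\ge\tfrac12,\qquad\langle gu,b\rangle\ge\tfrac12.$$
These 36 sets cover the axial inputs and are relatively closed. The vector $v=gu$ lies on the axis of $Q$. So on $Z^{ab}$ both $u$ and $v$ are determined by the input, and are continuous.

*Axial shapes with $n(P)>N$.* Every rotation taking $u$ to $v$ is within $\pi/n(P)<\varepsilon/2$ of an exact answer. Such a rotation remains correct when $(u,v)$ changes slightly. Apply Lemma 9 to $(u,v)\in S^2\times S^2$. This gives 5 simple sets for each pair $(a,b)$, and 180 in total.

*The remaining shapes.* Enlarge these 271 sets to open simple sets and remove them. What remains is compact. Its reference shapes form a family $\mathcal F'$ of axial shapes with $n(P)\le N$.

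Apply Lemma 10 to $\mathcal F'$ with $D=\omega^*(N)$ and $k=D+217$. Apply Lemma 11 to each of the 36 closed sets $Z^{ab}\cap Z_0(\mathcal F')$. By Lemma 12, $k$ simple sets cover $Z_0(\mathcal F')$. The total is
$$\omega^*(N)+488=\omega^*(1/\varepsilon)+O(1).$$

For an axial cloud of at most $n$ points, either $n(P)\le n$, or all its points lie on the axis and $n(P)=\infty$. In the second case, every rotation taking $u$ to $v$ is exact. The same proof therefore works with $N=n$, for every $\varepsilon>0$. □
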